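# A Short Proof of the Minimax Regret Bound for Bandits with Heterogeneous Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances*, which asserts that a variance-aware MOSS algorithm has regret at most $C\sqrt{T\sum_i\sigma_i^2}+\sum_i\Delta_i$. For the algorithm as printed the assertion is false, by a factor of order $\sqrt K$. We prove it with $C=6.3$, under the same hypotheses, after replacing $T/K$ in the index of arm $i$ by $T\sigma_i^2/\sum_j\sigma_j^2$. The same proof bounds the regret of the printed algorithm, with one extra term that cannot be removed. Its only probabilistic tool is Ville's inequality. It needs no peeling, no division of arms by gap, and no estimate of pull counts, so it also simplifies the analysis of classical MOSS.

## 1 Introduction

In a stochastic multi-armed bandit, a learner makes $T$ successive choices among $K$ arms with unknown mean rewards. Its regret is the expected reward lost by not always choosing the best arm. With unit noise on every arm, the best worst-case regret is of order $\sqrt{KT}$, and the MOSS algorithm of Audibert & Bubeck (2009) attains it.

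Suppose instead that arm $i$ has its own known noise level $\sigma_i$. Theorem 1 of the paper named in the abstract, cited below as [TRB], states that multiplying the MOSS bonus of arm $i$ by $\sigma_i$ gives

$$\mathcal R_T\le C\sqrt{TV}+\sum_{i=1}^K\Delta_i,\qquad V:=\sum_{i=1}^K\sigma_i^2, \tag{1}$$

where the $\Delta_i$ are the suboptimality gaps and $C$ is universal.

That statement needs a correction. The MOSS bonus vanishes after $T/K$ pulls, which is too early for an optimal arm that is much noisier than the rest. Write $\sigma_\star$ for the noise level of the optimal arm. In Appendix B of [TRB], Step 2 produces a term of order $\sigma_\star\sqrt{KT}$ and Step 5 absorbs it into $C\sqrt{TV}$. This is valid only if $\sigma_\star^2=O(V/K)$.

**Our Contribution.** We give one short argument for MOSS with arbitrary arm-specific cutoffs in place of $T/K$.

- With cutoffs proportional to the variances, it proves (1) with $C=6.3$ for every variance profile. When the variances are equal, this algorithm is the printed one.
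- For the printed algorithm, it proves (1) with the extra term $3.7\,\sigma_\star\sqrt{KT}$. A Gaussian example shows that a term of this order is necessary, so the literal statement in [TRB] cannot be proved.

We do not treat the unknown-variance theorem of [TRB].

**Related Works** The simplest analyses of MOSS that we know take one of two routes. The first, which [TRB] follows, is that of Lattimore (2015) and Lattimore & Szepesvári (2020, Theorem 9.1). It controls the optimism deficit of the best arm by dyadic peeling, divides the arms by the size of their gaps, and estimates the number of pulls of each large-gap arm. For unit noise and the index used here, the textbook constant is 39.

The second route was developed by Bubeck & Liu (2013) and Ménard & Garivier (2017), and streamlined by Garivier et al. (2022, Proposition 8). It avoids dividing the arms. It still uses peeling, and it sums and integrates tail bounds for the overestimation of each arm over all sample sizes. Our proof replaces the peeling by one quadratic inequality and one elementary integral, and the counting or summation by one inequality per arm.

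Several ingredients come from earlier work. Arm-specific cutoffs appear in the Unbalanced MOSS of Lattimore (2015), where they serve to favor chosen arms. That paper also proves, by peeling, a tail bound that implies our Lemma 5 with a larger constant. Zamir et al. (2026) give a Bernstein version of this tail bound, and use a variance-dependent logarithm in a MOSS-style bonus for reinforcement learning. Examining an arm at its last pull is a familiar UCB device; Wang et al. (2026), for example, use it for a different index on a high-probability event. Our bound on the maximum of a random walk with negative drift is due to Kingman (1964). Integrating over the parameter of an exponential supermartingale is the idea of the method of mixtures (Robbins & Siegmund, 1970). To our knowledge, the proof of Lemma 5 and the resulting analysis of MOSS are new.

## 2 Preliminary

Let $T\ge K\ge2$. The $n$-th pull of arm $i$ returns $X_{i,n}$. These variables are independent, and for each $i$ they are identically distributed with mean $\mu_i$ and are $\sigma_i$-sub-Gaussian:

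$$\mathbb E\,e^{\lambda(X_{i,n}-\mu_i)}\le e^{\lambda^2\sigma_i^2/2}\qquad(\lambda\in\mathbb R).$$

The learner knows the $\sigma_i$. We take them positive; a noiseless arm can be given zero bonus, and its deviation terms below then vanish.

Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. Fix an optimal arm, denoted by the subscript $\star$, with mean $\mu^\star$, and put $\Delta_i=\mu^\star-\mu_i$. If arm $i$ is pulled $n_i(T)$ times in all, the regret is

$$\mathcal R_T=\sum_{i=1}^K\Delta_i\,\mathbb E[n_i(T)].$$

We write $x^+=\max\{x,0\}$ and $\log_+x=(\log x)^+$. We use the inequality $e^x\ge ex$ and its consequence $\log_+x\le x/e$ for $x>0$.

## 3 Main Results

### 3.1 Minimax Regret with Known Variances

Given cutoffs $h_1,\dots,h_K>0$, the index of arm $i$ after $n$ pulls is

$$U_i(n)=\hat\mu_{i,n}+\sigma_i\sqrt{\frac4n\log_+\frac{h_i}{n}}. \tag{2}$$

---

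**Algorithm 1** Variance-aware MOSS with cutoffs $h_1,\dots,h_K$

1. In rounds $1,\dots,K$, take one sample from every arm.
2. In each later round, pull an arm whose current index (2) is largest, resolving ties in any way.

---

The algorithm printed in [TRB] is the case $h_i=T/K$.

**Theorem 1 (Regret with known variances)** *For any cutoffs, Algorithm 1 satisfies*

$$\mathcal R_T\le\frac{6}{\sqrt e}\,\frac{T\sigma_\star}{\sqrt{h_\star}}+\frac2{\sqrt e}\sum_{i=1}^K\sigma_i\sqrt{h_i}+\sqrt{2TV}+\sum_{i=1}^K\Delta_i. \tag{3}$$

*(a) If $h_i=T\sigma_i^2/V$, then*

$$\mathcal R_T\le6.3\sqrt{T\sum_{i=1}^K\sigma_i^2}+\sum_{i=1}^K\Delta_i.$$

*(b) If $h_i=T/K$, then*

$$\mathcal R_T\le3.7\,\sigma_\star\sqrt{KT}+2.7\sqrt{TV}+\sum_{i=1}^K\Delta_i.$$

Part (a) is the bound (1). Part (b) recovers (1) for the printed algorithm whenever $\sigma_\star^2$ is at most a constant times the average variance. The term $\sum_i\Delta_i$ is exactly the cost of the first $K$ rounds. Once $\sqrt{TV}$ exceeds it, part (a) reads $\mathcal R_T=O(\sqrt{TV})$.

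**Proof sketch.** Define the *optimism deficit* of arm $i$ by

$$D_i=\max_{1\le n\le T}\bigl(\mu_i-U_i(n)\bigr)^+. \tag{4}$$

If an index falls below its mean, the usual exponential supermartingale is large for a whole interval of parameters $\lambda$. The length of that interval is at least a fixed multiple of the deficit. Ville's inequality, applied to each $\lambda$ separately, bounds the expected length. This gives $\mathbb E D_i=O(\sigma_i/\sqrt{h_i})$.

At the last pull of arm $i$, its index is at least $\mu^\star-D_\star$. Multiplying this inequality by the number of earlier pulls bounds the regret of the arm directly. The bonus contributes $O(\sigma_i\sqrt{h_i})$ whatever that number is, and what remains is the deficit and a centered random walk. Appendices A and B contain the complete proof.

## 4 Lower Bounds

The first lower bound shows that the printed cutoffs have to be changed.

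**Theorem 2 (Equal cutoffs fail)** *Let $K\ge64$ and $T=Km$ for an integer $m\ge K$. There is a Gaussian bandit with $V\le2$ and $\sum_i\Delta_i\le\sqrt T$ on which Algorithm 1 with $h_i=T/K$ has*

$$\mathcal R_T\ge\frac{\sqrt{KT}}{100}.$$

On this bandit the right side of (1) is at most $(\sqrt2\,C+1)\sqrt T$. Letting $K$ grow rules out every universal constant $C$. The example has one noisy optimal arm, which with constant probability receives at most $T/K$ pulls. The proof is in Appendix C.

The second lower bound shows that the rate in Theorem 1(a) is optimal. It is Theorem 3 of [TRB] with an explicit constant. We include the standard proof in Appendix D for completeness and claim no novelty for it.

**Theorem 3** *For every policy and all $\sigma_1,\dots,\sigma_K>0$, some Gaussian bandit with variances $\sigma_i^2$ has $\mathcal R_T\ge\sqrt{TV}/38$.*

## 5 Conclusion

The rate $\sqrt{T\sum_i\sigma_i^2}$ announced in [TRB] is correct, and MOSS attains it when the variances set the cutoffs as well as the size of the bonuses. The upper bound follows from two applications of Ville's inequality. A natural next question is whether the argument extends to cutoffs estimated from the data.

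## References

[TRB] *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances.* Manuscript.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NeurIPS*, 2013. arXiv:1304.5758.

A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23, 2022. arXiv:1805.05071.

J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60, 1964.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015. arXiv:1511.00048.

T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017. arXiv:1702.07211.

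H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.

J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

K. Wang, Y. Ye and H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

## A Key Lemmas

**Lemma 4 (Ville, 1939)** *Let $S_n$ be the partial sums of independent centered $\sigma$-sub-Gaussian variables, with $S_0=0$. For all $\lambda,c>0$,*

$$\mathbb P\Bigl(\max_{0\le n\le T}e^{\lambda S_n-n\lambda^2\sigma^2/2}\ge c\Bigr)\le\frac1c.$$

**Proof:** The process is a nonnegative supermartingale starting at 1. Stop it when it first reaches $c$, or at time $T$, and apply Markov's inequality. $\square$

**Lemma 5 (Optimism deficit)** *Every arm satisfies $\mathbb E D_i\le6\sigma_i/\sqrt{eh_i}$.*

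**Proof:** Drop the subscript $i$ and rescale so that $\sigma=1$. Put

$$y_n=\mu-\hat\mu_n,\qquad L_n(\lambda)=e^{n(\lambda y_n-\lambda^2/2)},\qquad B=\Bigl\{\lambda>0:\max_{1\le n\le T}L_n(\lambda)\ge\frac{eh\lambda^2}{4}\Bigr\}.$$

We claim that $D\le\frac32|B|$, where $|B|$ is the Lebesgue measure of $B$.

Suppose $D>0$, let $n$ attain the maximum in (4), and write $y=y_n$. Since $D=y-\sqrt{(4/n)\log_+(h/n)}$ is positive, we have $y\ge D$ and $e^{ny^2/4}\ge h/n$. For every $\lambda\in[y/3,\,y]$,

$$\lambda y-\frac{\lambda^2}2=\frac{y^2+\lambda^2}{4}+\frac{(y-\lambda)(3\lambda-y)}4\ge\frac{y^2+\lambda^2}4,$$

and therefore

$$L_n(\lambda)\ge e^{ny^2/4}\,e^{n\lambda^2/4}\ge\frac hn\cdot\frac{en\lambda^2}4=\frac{eh\lambda^2}4.$$

The sample size has cancelled, which is why no peeling is needed. Thus $[y/3,y]\subseteq B$, proving the claim.

By Tonelli's theorem and Lemma 4 with $S_n=ny_n$,

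$$\mathbb ED\le\frac32\int_0^\infty\mathbb P(\lambda\in B)\,d\lambda\le\frac32\int_0^\infty\min\Bigl\{1,\frac4{eh\lambda^2}\Bigr\}\,d\lambda=\frac6{\sqrt{eh}}.\qquad\square$$

## B Proof of Theorem 1

**Proof:** Let $S_{i,n}=\sum_{s=1}^n(X_{i,s}-\mu_i)$, and set

$$\varepsilon=\sqrt{\frac V{2T}},\qquad W_i=\max_{0\le n\le T}(S_{i,n}-n\varepsilon)\ge0.$$

**Step 1: The noise.** Lemma 4 with $\lambda=2\varepsilon/\sigma_i^2$ gives $\mathbb P(W_i\ge x)\le e^{-\lambda x}$ for $x>0$. Hence $\mathbb EW_i\le\sigma_i^2/(2\varepsilon)$.

**Step 2: The last pull.** Let $m_i=n_i(T)-1$. If $m_i\ge1$, then at its last pull arm $i$ had an index at least that of the optimal arm, so $U_i(m_i)\ge\mu^\star-D_\star$. Multiplying by $m_i$ and rearranging,

$$\begin{aligned}m_i\Delta_i&\le m_iD_\star+S_{i,m_i}+2\sigma_i\sqrt{m_i\log_+(h_i/m_i)}\\&\le m_i(D_\star+\varepsilon)+W_i+2\sigma_i\sqrt{h_i/e}.\end{aligned}$$

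The final bound also holds when $m_i=0$.

**Step 3: Summation.** Sum over $i$, use $\sum_im_i\le T$, and take expectations:

$$\mathcal R_T-\sum_i\Delta_i\le T\,\mathbb ED_\star+T\varepsilon+\frac V{2\varepsilon}+\frac2{\sqrt e}\sum_i\sigma_i\sqrt{h_i}.$$

Since $T\varepsilon+V/(2\varepsilon)=\sqrt{2TV}$, Lemma 5 gives (3).

In case (a), both $T\sigma_\star/\sqrt{h_\star}$ and $\sum_i\sigma_i\sqrt{h_i}$ equal $\sqrt{TV}$, and $8/\sqrt e+\sqrt2<6.3$. In case (b), the first equals $\sigma_\star\sqrt{KT}$ and the second is at most $\sqrt{TV}$ by Cauchy–Schwarz. Finally, $6/\sqrt e<3.7$ and $2/\sqrt e+\sqrt2<2.7$. $\square$

**Remark.** The method also covers the smaller bonus analyzed by Garivier et al. (2022), which has 2 in place of 4 in (2). The proof of Lemma 5 then starts from $e^{ny^2/2}\ge h/n$. For $\lambda\in[2y/3,y]$,

$$L_n(\lambda)\ge e^{4ny^2/9}=\bigl(e^{ny^2/2}e^{ny^2/6}\bigr)^{2/3}\ge(eh\lambda^2/6)^{2/3}.$$

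Defining $B$ with this threshold gives $\mathbb ED\le3\,\mathbb E|B|\le12\sqrt{6/(eh)}<18/\sqrt h$. For rewards in $[0,1]$, take $\sigma_i=1/2$ and $h_i=T/K$. Steps 1–3 then give $\mathcal R_T\le11\sqrt{KT}+K-1$, compared with their $17\sqrt{KT}+K-1$.

## C Proof of Theorem 2

**Proof:** Put $\delta=1/\sqrt m$. Give arm 1 the law $N(0,1)$ and every other arm the law $N(-\delta,1/K)$. Then $V\le2$ and $\sum_i\Delta_i\le K/\sqrt m\le\sqrt T$. Every cutoff equals $m$.

Consider the independent events

$$E=\{\hat\mu_{1,m}<-2\delta\},\qquad F=\{D_2\le\delta\}.$$

With $\Phi$ the standard normal distribution function, $\mathbb P(E)=\Phi(-2)>0.022$. By Lemma 5 and Markov's inequality, $\mathbb P(F^c)\le6/\sqrt{eK}<1/2$.

The bonus of arm 1 is zero after $m$ pulls. So on $E\cap F$,

$$U_1(m)=\hat\mu_{1,m}<-2\delta\le U_2(n)\qquad\text{for all }1\le n\le T,$$

and arm 1 is pulled at most $m$ times. Since $\delta T=\sqrt{KT}$,

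$$\mathcal R_T\ge0.011\,\delta\,(T-m)=0.011\Bigl(1-\frac1K\Bigr)\sqrt{KT}\ge\frac{\sqrt{KT}}{100}.\qquad\square$$

The failure persists if $\log_+$ is read as $\max\{1,\log\}$. The index of arm 2 only increases, and the bonus of arm 1 after $m$ pulls is $2\delta$. Replacing $-2\delta$ by $-4\delta$ in $E$ gives the same conclusion with a smaller constant.

## D Known Variances Lower Bound

We use two standard facts (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

- For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
- Let $P,P'$ be the laws of the history of one policy on two Gaussian bandits that differ only by a shift $d$ in the mean of arm $i$. Then $\mathrm{KL}(P,P')=\mathbb E_P[n_i(T)]\,d^2/(2\sigma_i^2)$.

**Proof of Theorem 3:** We follow the construction in [TRB], making sure that the perturbed arm is not arm 1. Label the arms so that $\sigma_1$ is smallest. Then $V':=V-\sigma_1^2\ge V/2$. Put $\delta=\sqrt{V'/(4T)}$, and let $P$ correspond to the means $(\delta,0,\dots,0)$.

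Some $i\ge2$ has $\mathbb E_P[n_i(T)]\le T\sigma_i^2/V'$, because these upper bounds sum to $T$. Let $P'$ correspond to raising the mean of that arm to $2\delta$, so that $\mathrm{KL}(P,P')\le1/2$. With $A=\{n_1(T)\le T/2\}$, the two regrets sum to at least

$$\frac{T\delta}2\bigl(P(A)+P'(A^c)\bigr)\ge\frac{T\delta}{4\sqrt e}=\frac{\sqrt{TV'}}{8\sqrt e}.$$

One of them is therefore at least $\sqrt{TV}/(16\sqrt{2e})\ge\sqrt{TV}/38$. $\square$
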